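# The Exact Error of Least Squares for Symmetric Linear Systems: Every Trajectory Length, No Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Frobenius error of ordinary least squares (OLS) for a high dimensional symmetric system $x_{t+1}=Ax_t+\eta_t$, observed along one Gaussian trajectory of length $N$. Naeem and Pajic (2023) placed this error between two bounds that differ by a factor of the dimension $n$. We show that the squared error has the law of $(1+o(1))\,\Phi\, n\operatorname{tr}(GG^T)^{-1}$. Here $G$ is an $n\times N$ standard Gaussian matrix, and $\Phi$ is an explicit function of $n/N$ and the spectrum of $A$. The convergence as $n\to\infty$ is uniform over all $N\ge n$ and all symmetric $A$ with spectral radius at most one. It therefore covers unit roots, and it covers bounded $N-n$, where the limit is random.

## 1 Introduction

How accurately does OLS recover a transition matrix from a single trajectory? Naeem and Pajic (2023, Theorem 3.1) approached this question through the distances between the rows of the data matrix. For spectral radius $\rho<1$ and $N-n+1\gg(1-\rho)^{-2}$, their bounds read
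$$(N-n+1)^{-1/2}\lesssim\|\hat A-A\|_F\lesssim n\,(N-n+1)^{-1/2}.$$
They state this for diagonalizable systems. Their proof diagonalizes orthogonally, so it concerns symmetric $A$, which is the class studied here.

Operator norm bounds are due to Simchowitz et al. (2018), Sarkar and Rakhlin (2019), and Jedra and Proutiere (2020). In Frobenius norm, Zhou and Tu (2026) match the central limit rate up to a constant factor, for strictly stable systems after a burn-in. For proportional $n$ and $N$, exact risks are known for regression on a dependent design when the noise is independent of that design (Atanasov et al., 2024; Moniri and Hassani, 2024). In system identification the noise generates the design. For random walks, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyse canonical correlations, and Lawford and Stamatogiannis (2009) study the dimension dependence of the OLS error by simulation.

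**Contributions and main results:** Theorem 3.1 replaces the factor $n$ between the two bounds by $1+o(1)$. It needs no burn-in, no stability margin, and no relation between $n$ and $N$ other than $N\ge n$. In particular,
$$\|\hat A-A\|_F^2\asymp\frac{n}{N-n+1}\Big(\operatorname{tr}(I-A^2)+\frac{n^2}{N}\Big)\quad\text{in probability.}$$
With a fixed spectral gap and $n/N\to\gamma\in(0,1)$, the constant comes from a leave-one-out calculation of a familiar kind (see Hachem et al., 2007). Our main work lies outside that regime. We treat eigenvalues on or arbitrarily near $\pm1$ at every aspect ratio. We also treat $N-n=o(n)$, where the leave-one-out estimates degenerate, by proving that all unit vectors in the kernel of the data matrix have the same statistics.

**Structure of the paper:** Section 2 collects tools. Section 3 states the main theorem and treats $n/N$ bounded away from one. Section 4 treats nearly square data and completes the proof. Section 5 lists what remains open.

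## 2 Concentration and row geometry for Gaussian trajectories

**Notations:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For $|\lambda|\le1$ put
$$s_\lambda(\theta)=|e^{i\theta}-\lambda|^{-2}\in[\tfrac14,\ \sin^{-2}\theta],\qquad \langle f\rangle=\frac1\pi\int_0^\pi f\,d\theta .$$
Let $X\in\mathbb R^{n\times N}$ have linearly independent rows $y_j$, viewed as column vectors. Let $P_S$ project onto the orthogonal complement of $\{y_j:j\notin S\}$. We abbreviate $P=P_\emptyset$, $P_j=P_{\{j\}}$, and so on.

**Negative second moment identity:** The pseudoinverse $X^\dagger$ has columns $u_j=P_jy_j/|P_jy_j|^2$, so $\|X^\dagger\|_F^2=\sum_j|P_jy_j|^{-2}$ (Tao and Vu, 2010a). The columns $(u_j)_{j\in S}$ form $(X_SP_S)^\dagger$, where $X_S$ consists of the rows in $S$. Also, for $k\notin S$,
$$I=P+\sum_ju_jy_j^T,\qquad P_S=P_{S\cup k}-\frac{P_{S\cup k}\,y_ky_k^TP_{S\cup k}}{y_k^TP_{S\cup k}\,y_k}.\tag{1}$$

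**Gaussian concentration:** An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$. All $L^p$ norms of a Gaussian quadratic form are equivalent, with constants depending only on $p$.

**Theorem 2.1** (Abbasi-Yadkori et al., 2011). *Let the columns of $Y\in\mathbb R^{n\times N}$ be predictable, and let the entries of $e\in\mathbb R^N$ be adapted and conditionally standard Gaussian. With probability at least $1-\exp(-x)$,*
$$|(I+YY^T)^{-1/2}Ye|^2\le\log\det(I+YY^T)+2x.$$

**Covariance of one row:** Let $Z$ be the $N\times N$ lower shift. Put $L_\lambda=(I-\lambda Z)^{-1}$ and $\Sigma_\lambda=L_\lambda L_\lambda^T$. Then $\|L_\lambda\|\le(1-|\lambda|)^{-1}$, $\operatorname{tr}\Sigma_\lambda\le N/(1-|\lambda|)$, and
$$\Sigma_\lambda^{-1}=(1+\lambda^2)I-\lambda(Z+Z^T)-\lambda^2J,\qquad J=\operatorname{diag}(0,\dots,0,1).\tag{2}$$

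**Theorem 2.2.** *Let $|\lambda|\le1$.*

*(a) On each side of zero, $(1+|\lambda|)^2\Sigma_\lambda$ increases with $|\lambda|$. Hence $I/4\preceq\Sigma_\lambda\preceq4\Sigma_{\pm1}$, with the sign of $\lambda$.*

*(b) The $k$-th largest eigenvalue of $\Sigma_\lambda$ lies between $(1-|\lambda|+\pi k/N)^{-2}$ and $16N^2/k^2$.*

*(c) For real $k>0$ there is a projection $\Pi_k$ of corank at most $2k$, independent of $\lambda$, with $\|\Pi_kL_\lambda\|\le4N/k$ and $\|\Pi_kL_\lambda\|_F^2\le32N^2/k$.*

*Proof.* Conjugation by $\operatorname{diag}((-1)^t)$ exchanges $\lambda$ and $-\lambda$. For $\lambda\in[0,1]$,
$$\frac{\Sigma_\lambda^{-1}}{(1+\lambda)^2}=I-\frac{\lambda}{(1+\lambda)^2}(2I+Z+Z^T)-\frac{\lambda^2}{(1+\lambda)^2}J$$
is decreasing, which gives (a). The singular values of $I-Z$ are $2\sin\frac{(2k-1)\pi}{4N+2}\in[\frac k{2N},\frac{\pi k}N]$. Weyl's inequality and (a) give (b). For (c), project away the top $\lfloor k\rfloor$ eigenvectors of both $\Sigma_1$ and $\Sigma_{-1}$. ∎

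## 3 Problem statement: the exact error from one trajectory

### 3.1 The OLS estimator and the main theorem

Let $x_{t+1}=Ax_t+\eta_t$, where $x_0,\eta_0,\eta_1,\dots$ are independent $\mathcal N(0,I_n)$. A start at zero gives the same model once the zero regressor is discarded. With $X=[x_0,\dots,x_{N-1}]$ and $E=[\eta_0,\dots,\eta_{N-1}]$, the OLS error is
$$\Delta=\hat A-A=EX^\dagger .$$
Throughout, $A$ is symmetric with $\rho(A)\le1$, and $\mu_A$ is the empirical law of its eigenvalues. Put $m=N-n$ and $\gamma=n/N$.

After a rotation, $A=\operatorname{diag}(\lambda_j)$. The pairs $(y_j,e_j)$ of rows of $X$ and $E$ are then independent. We have $y_j=L_{\lambda_j}g_j$ with $g_j$ standard Gaussian, and $\mathbb Ey_je_j^T=L_{\lambda_j}Z$. Write $s_j=s_{\lambda_j}$ and $\Sigma_j=\Sigma_{\lambda_j}$.

**The constant for $N>n$:** Suppose first that $\rho(A)<1$. Let $q_1,\dots,q_n>0$ solve
$$N\langle c_jw\rangle=1,\qquad\text{where}\quad c_j=q_js_j,\quad w=\Big(1+\sum_jc_j\Big)^{-1}.\tag{3}$$
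There is exactly one solution, because $(\log q_j)$ is the critical point of the strictly convex, coercive function $N\langle\log(1+\sum_je^{x_j}s_j)\rangle-\sum_jx_j$. Summing (3) gives $\langle1-w\rangle=\gamma$. Define
$$\beta_j=N\langle(\cos\theta-\lambda_j)c_jw\rangle,\qquad\omega_j=|e^{i\theta}-\lambda_j-\beta_j|^2s_j,$$
$$\kappa_{jk}=N\langle c_jc_kw^2\rangle,\qquad\alpha_k=N\sum_j\langle\omega_jc_kw^2\rangle .$$
The nonnegative matrix $\kappa$ has row sums $1-N\langle c_jw^2\rangle<1$. Set
$$\mathcal R=\sum_j\beta_j^2+\alpha^T(I-\kappa)^{-1}q,\qquad\Phi(A,N)=\frac{m}{n^2}\,\mathcal R.\tag{4}$$
Let $A^\varepsilon$ be $A$ with its eigenvalues clipped to $[-1+\varepsilon\gamma,1-\varepsilon\gamma]$. If $\rho(A)=1$, define $\mathcal R(A)=\lim_{\varepsilon\to0}\mathcal R(A^\varepsilon)$. Theorem 3.5 shows that this limit exists.

Replacing $(A,N)$ by $(A\otimes I_\ell,\ell N)$ divides each $q_j$ by $\ell$, multiplies $\mathcal R$ by $\ell$, and preserves $\Phi$. We call this operation *replication*.

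**The constant for $N=n$:** Let $\mu$ be a probability measure on $[-1,1]$. Let $v$ minimize
$$-\langle\log v\rangle+\int\log\langle s_\lambda v\rangle\,d\mu(\lambda)$$
over $v\ge0$ with $\langle v\rangle=1$. Section 4 shows that the minimizer exists and is unique. Put
$$p(\lambda)=\frac1{\langle s_\lambda v\rangle},\qquad b(\lambda)=p(\lambda)\langle\cos\theta\,s_\lambda v\rangle,\qquad\Phi_*(\mu)=\int p\,d\mu\int\frac{1-b^2}{p}\,d\mu,\tag{5}$$
and set $\Phi(A,n)=\Phi_*(\mu_A)$.

Finally, let $\xi_{n,N}=\operatorname{tr}(GG^T)^{-1}$, where $G$ is an $n\times N$ standard Gaussian matrix.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $n_0(\varepsilon)$ with the following property. For all $N\ge n\ge n_0$ and all symmetric $A$ with $\rho(A)\le1$, the trajectory can be coupled with $G$ so that*
$$\mathbb P\left(\left|\frac{\|\hat A-A\|_F^2}{\Phi(A,N)\,n\,\xi_{n,N}}-1\right|>\varepsilon\right)\le\varepsilon .$$
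*Moreover, $\Phi(A,N)\asymp\frac1n\operatorname{tr}(I-A^2)+\frac nN$, with absolute constants.*

The variable $\xi_{n,N}$ is a sum of $n$ terms, each distributed as $1/\chi^2_{m+1}$. So if $m\to\infty$, then $m\xi_{n,N}/n\to1$ and $\|\hat A-A\|_F^2/\mathcal R\to1$ in probability. For fixed $m$, Theorem 4.3 shows that $\xi_{n,N}/n$ converges in law.

**Scalar dynamics and the random walk:** Let $A=aI$, and put
$$d=\sqrt{(1-a^2)^2+4a^2\gamma^2},\qquad b=\frac{2a(1-\gamma)}{1+a^2+d}.$$
Equation (3) gives $nq_j=\gamma(d+\gamma(1+a^2))/(1-\gamma^2)$, and $s_aw$ is proportional to $s_b$. Hence $\beta_j=b-a$ and $\langle\omega_js_aw^2\rangle/\langle s_aw^2\rangle=(1-b^2)/d$. Therefore
$$\Phi=\frac{1-\gamma}{\gamma}(a-b)^2+\frac{(1-b^2)\,(d+\gamma(1+a^2))}{(1+\gamma)\,d}.$$
This runs from the central limit value $1-a^2$ as $\gamma\to0$ to the value $1$ at $\gamma=1$. For the random walk, $\Phi=4\gamma(3-\gamma^2)/(1+\gamma)^3$. In particular $\|\hat A-I\|_F^2\sim12n^3/N^2$ whenever $1\ll n\ll N$.

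**Signs of eigenvalues matter:** Formula (5) gives $\Phi_*(\delta_a)=1$, but $\Phi_*(\frac12\delta_a+\frac12\delta_{-a})=1-a^2/(1+a^2)^2$. These two systems have the same Gramian.

### 3.2 Learning rate away from the square case

In this subsection $\gamma\le1-\delta$ for a fixed $\delta\in(0,\frac12]$. The notation $O_P$ means tightness, uniformly in every parameter except $\delta$. Put
$$h_j=\max(1-|\lambda_j|,\gamma),\qquad H=\gamma\sum_jh_j,\qquad r_j=\min(N,\lceil2Nh_j\rceil).$$
Then $Nh_j\le r_j\le3Nh_j$ and $n\le(1-\delta)r_j$. Theorem 2.2(b) and the formula for $s_j$ give:
$$\Sigma_j\text{ has }r_j\text{ eigenvalues}\ge(11h_j)^{-2},\quad\text{and}\quad s_j\ge(11h_j)^{-2}\text{ on a fraction }r_j/N\text{ of }[0,\pi].\tag{6}$$

**Smallest singular value of the rescaled data:** Let $D=\operatorname{diag}(\sqrt{h_j/N})$ and $Y=DX$, so that $\Delta=EY^\dagger D$. We follow the small-ball and self-normalization scheme of Simchowitz et al. (2018) and Sarkar and Rakhlin (2019).

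**Theorem 3.2.** *We have $\|Y^\dagger\|=O_P(1)$ and $\|E(I-P)\|=O_P(\sqrt n)$. Consequently $\|\Delta\|_F^2=O_P(H)$.*

*Proof.* Row $j$ of $Y$ has covariance $\Gamma_j=h_j\Sigma_j/N$. If $h_j>\gamma$, then $\operatorname{tr}\Gamma_j\le1$. The remaining $\Gamma_j$ sum to at most $4\gamma^2(\Sigma_1+\Sigma_{-1})$. By concavity and subadditivity of $M\mapsto\log\det(I+M)$,
$$\mathbb E\log\det(I+Y^TY)\le n+2\sum_k\log(1+64n^2/k^2)\le Cn.\tag{7}$$

Put $r=n/(1-\delta)\le r_j$. By (6), $\det(I+r\tau^{-2}\Gamma_j)\ge(11\tau)^{-2r}$ for $\tau\in(0,1)$. For $|a|\ge1$, the exponential Markov inequality and concavity give
$$\mathbb P(|Y^Ta|\le\tau)\le e^{r/2}\det\Big(I+r\tau^{-2}\sum_ja_j^2\Gamma_j\Big)^{-1/2}\le(C\tau)^r .$$
So the set $\{a:1\le|a|\le3,\ |Y^Ta|\le\tau\}$ has expected volume at most $3^n(C\tau)^r$, in units of the volume of the unit ball.

If $\|Y^\dagger\|\ge4/\tau$, there is $a_0$ with $|a_0|=2$ and $|Y^Ta_0|\le\tau/2$. The set then contains $a_0+\{a:a^T(I+YY^T)a\le\tau^2/4\}$. Comparing volumes,
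$$\mathbb P\big(\|Y^\dagger\|\ge4/\tau,\ \det(I+YY^T)\le e^{2Mn}\big)\le(6e^M)^nC^r\tau^{r-n}.$$
Since $\delta n\le r-n\le n$, this and (7) prove the first claim.

For the second, apply Theorem 2.1 to $E^Ta$, with $a$ in a $\frac12$-net of the sphere of size $5^n$. Then use $\|E(I-P)\|\le(1+\|Y^\dagger\|)\,\|(I+YY^T)^{-1/2}YE^T\|$. ∎

**Exact error when the gap is at least of order $n/N$:**

**Theorem 3.3.** *If also $\rho(A)\le1-\delta\gamma$, and $n$ is large in terms of $\delta$, then $\|\Delta\|_F^2-\mathcal R$ has $L^2$ norm at most $C_\delta n^{-1/4}H$.*

*Proof.* Constants may depend on $\delta$. Here $O(\cdot)$ is a bound in every fixed $L^p$, uniform in the indices.

*Step 1: sizes.* Since $\langle1-w\rangle=\gamma$, the average of $w$ over the set in (6) is at least $\delta$. Hence $h_j^{-1}\lesssim\langle s_jw^2\rangle\le\langle s_jw\rangle\le\langle s_j\rangle\lesssim h_j^{-1}$, and
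$$q_j\asymp h_j/N,\qquad\|c_j\|_\infty\lesssim1/n,\qquad N\langle c_j\rangle\lesssim1,\qquad N\langle c_jw^2\rangle\gtrsim1.\tag{8}$$
The function $\varrho_j=(\cos\theta-\lambda_j)s_j$ has mean zero and size $O(1/h_j)$. So $\beta_j=Nq_j\langle\varrho_j(w-1)\rangle=O(\gamma)$ and $\|\omega_j\|_\infty\lesssim1$.

Let $C_j,W,\Omega_j$ be the $N\times N$ circulants with symbols $c_j,w,\omega_j$. The trace of a circulant with symbol $f$ is $N\langle f\rangle$, up to a constant times the total variation of $f$. The functions $s_j$ and $\varrho_j$ are monotone, so the variations of $c_j,w,\omega_j$ are $O(1/n),O(1),O(1)$. These discretization errors are absorbed below.

Put $z_j=\sqrt{q_j}\,y_j$ and $f_j=e_j-\beta_jy_j$. The shift $Z$ differs from the cyclic shift by rank one. So the covariances of $z_j$ and $f_j$ differ from $C_j$ and $\Omega_j$ by bounded rank, and have norms $O(1/n)$ and $O(1)$. For $M$ independent of row $j$ with $\|M\|\le1$, and for $j\in S$, (8) and (6) give
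$$z_j^TMz_j=\operatorname{tr}(C_jM)+O(n^{-1/2}),\qquad(z_j^TP_Sz_j)^{-1}=O(1).\tag{9}$$

*Step 2: one projection.* Put $d_j=z_j^TP_jz_j$ and $a_j=\mathbb E\operatorname{tr}(C_jP)$. Replacing one row changes $\operatorname{tr}(C_jP)$ by $O(1/n)$. Bounded differences and (9) give $d_j=a_j+O(n^{-1/2})$ and $a_j\asymp1$.

Let $W_a=(I+\sum_jC_j/a_j)^{-1}$, with symbol $w_a\asymp w$. For deterministic $M$ with $\|M\|\le1$, multiply the first identity in (1) on the left by $W_aM$ and take traces. By (9),
$$\operatorname{tr}(MP)=\operatorname{tr}(MW_a)+O(\sqrt n).$$
Hence $a_j=N\langle c_jw_a\rangle+O(n^{-1/2})$. Put $t=\max_k|1-1/a_k|$, so that $|w_a-w|\le tw_a(1-w)$. By (3) and (8), for some $c>0$,
$$|a_j-1|\le t(a_j-c)+O(n^{-1/2}).$$
At the maximizing index this gives $t=O(n^{-1/2})$. Therefore
$$d_j=1+O(n^{-1/2}),\qquad\operatorname{tr}(MP_S)=\operatorname{tr}(MW)+O(\sqrt n)\quad(|S|\le3).\tag{10}$$

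*Step 3: two projections.* Fix $j$, and put $\phi(M)=\operatorname{tr}(MPC_jP)$. By (1),
$$\operatorname{tr}(WMPC_j)=\phi(WM)+\sum_k\left[\frac{z_k^TWMP_kC_jP_kz_k}{d_k}-\frac{(z_k^TWMP_kz_k)(z_k^TP_kC_jP_kz_k)}{d_k^2}\right].$$
By (9) and (10), the bracket equals $\phi(C_kWM)-\operatorname{tr}(MWC_kW)\,\phi(C_k)+O(n^{-3/2})$. Since $(I+\sum_kC_k)W=I$,
$$\phi(M)=\sum_k\operatorname{tr}(MWC_kW)\big(\mathbf 1_{k=j}+\phi(C_k)\big)+O(n^{-1/2}).$$
Take $M=nC_l$ for each $l$. The row sums of $\kappa$ are bounded away from one by (8), so $\mathbf 1_{k=j}+\phi(C_k)=[(I-\kappa)^{-1}]_{kj}+O(n^{-3/2})$. It follows that
$$\phi(\Omega_i)=\phi_{ij}+O(n^{-1/2}),\qquad\phi_{ij}:=\sum_kN\langle\omega_ic_kw^2\rangle[(I-\kappa)^{-1}]_{kj}=O(1).$$

*Step 4: entries of the error.* For $i\in S$ and $|S|\le3$ we have $f_i^TP_Sz_i=O(1)$. Indeed, its variance given the other rows is $O(1)$. Its conditional mean is, up to $O(1)$, the trace of $P_S$ against the circulant with symbol $\sqrt{q_i}(\varrho_i-\beta_is_i)$. This symbol is $O(n^{-1/2})$ and is orthogonal to $w$, so (10) applies.

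Now $\Delta_{ij}=\sqrt{q_j}\,e_i^TP_jz_j/d_j$. On the diagonal this gives $\Delta_{jj}=\beta_j+O(\sqrt{q_j})$. As $\gamma\lesssim\sqrt{nq_j}$, we get $\Delta_{jj}^2=\beta_j^2+O(\sqrt n\,q_j)$.

For $i\ne j$ we may replace $e_i$ by $f_i$, because $P_jy_i=0$. For distinct $k,l\in S$ we have $z_k^TP_Sz_l=O(n^{-1/2})$ and $f_k^TP_Sz_l=O(1)$. Two uses of (1) therefore give, for distinct $i,j,k$,
$$\Delta_{ij}/\sqrt{q_j}=f_i^TP_{ijk}z_j+O(n^{-1/2}).$$
Given all rows except $i$ and $k$, the variables $f_i^TP_{ijk}z_j$ and $f_k^TP_{ijk}z_j$ are independent centered Gaussians. By (9) and Step 3, their variances are $\phi_{ij}$ and $\phi_{kj}$, up to $O(n^{-1/2})$. Hence
$$\mathbb E\big[(\Delta_{ij}^2/q_j-\phi_{ij})(\Delta_{kj}^2/q_j-\phi_{kj})\big]=O(n^{-1/2}).$$
So $\sum_i\Delta_{ij}^2=\beta_j^2+q_j\sum_i\phi_{ij}$, with an $L^2$ error $O(n^{3/4}q_j)$. Summing over $j$ gives (4). ∎

**Removing the gap:**

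**Theorem 3.4.** *Let $\varepsilon\in(0,1)$, and let $\Delta'$ be the error for $A^\varepsilon$ driven by the same noise. Then $\|\Delta-\Delta'\|_F^2=O_P(\varepsilon^{1/6}H)$.*

*Proof.* Primes refer to $A^\varepsilon$, which has the same $h_j$. Put $\tau=\varepsilon^{1/3}$ and $V=(Y-Y')\Pi_{\tau n}$. Only clipped rows of $V$ are nonzero. They equal $M_jg_j$, where
$$M_j=\sqrt{\gamma/N}\,(\lambda_j-\lambda_j')\,\Pi_{\tau n}L_{\lambda_j}ZL_{\lambda_j'}.$$
Here $|\lambda_j-\lambda_j'|\le\varepsilon\gamma$ and $\|L_{\lambda_j'}\|_F^2\le N/(\varepsilon\gamma)$. Theorem 2.2(c) gives $\|M_j\|_F^2\le16\tau$ and $\|M_j\|_*^2\le32\tau n$. The second moment of $e_i^TM_jg_j$ is $\|M_j\|_F^2$ for $i\ne j$, and at most $3\|M_j\|_*^2$ for $i=j$. Thus
$$\mathbb E\|V\|_F^2\le C\tau n,\qquad\mathbb E\|EV^T\|_F^2\le C\tau n^2 .$$

We use the identity
$$E(Y^\dagger-Y'^\dagger)=EP(Y-Y')^T(Y'Y'^T)^{-1}-EY^\dagger(Y-Y')Y'^\dagger .$$
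Replacing $Y-Y'$ by $V$ changes the right side by rank at most $4\tau n$. By Theorem 3.2 and $EP=E-E(I-P)$, the resulting matrix has squared Frobenius norm $O_P(\tau n^2)$. The left side has operator norm $O_P(\sqrt n)$. The Eckart–Young theorem now gives $\|E(Y^\dagger-Y'^\dagger)\|_F^2=O_P(\tau n^2)$. So the columns with $h_j\le\gamma/\sqrt\tau$ contribute $O_P(\sqrt\tau\,n\gamma^2)=O_P(\sqrt\tau H)$.

For any other $j$, the row $Y_j$ is common to both systems. Column $j$ of $Y^\dagger$ differs from $Y_j/|Y_j|^2$ by a vector in the row space, of length
$$\frac{|(I-P_j)Y_j|}{|P_jY_j|\,|Y_j|}\le\|Y^\dagger\|^2\,|(I-P_j)Y_j|.$$
Moreover $\mathbb E|(I-P_j)Y_j|^2\le n\|\Gamma_j\|\le\gamma/h_j\le\sqrt\tau$. The same holds for $Y'$. By Theorem 3.2, these columns also contribute $O_P(\sqrt\tau H)$. ∎

**Theorem 3.5.** *For $\gamma\le1-\delta$ and $\rho(A)\le1$, the quantity $\mathcal R$ is well defined and $cH\le\mathcal R\le C_\delta H$. As $n\to\infty$, $\|\Delta\|_F^2/\mathcal R\to1$ in probability, uniformly in $A$ and $N$.*

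*Proof.* First let $\rho(A)<1$. Under replication, Theorem 3.3 (with a smaller $\delta$, depending on $A$) gives $\|\Delta\|_F^2/\ell\to\mathcal R$ as $\ell\to\infty$. Theorems 3.2 and 3.4 hold uniformly in $\ell$ with the original $\delta$. Therefore
$$\mathcal R\le C_\delta H,\qquad\big|\sqrt{\mathcal R(A)}-\sqrt{\mathcal R(A^\varepsilon)}\big|\le C_\delta\,\varepsilon^{1/12}\sqrt H.\tag{11}$$
For $\rho(A)=1$, apply (11) to $A^{\varepsilon'}$ with $\varepsilon'<\varepsilon$. This shows that the limit defining $\mathcal R$ exists and satisfies (11). Theorem 3.3 for $A^\varepsilon$, together with Theorem 3.4 and (11), gives $(\|\Delta\|_F-\sqrt{\mathcal R})/\sqrt H\to0$ uniformly, on letting $n\to\infty$ and then $\varepsilon\to0$.

It remains to prove $\mathcal R\ge cH$ when $\rho(A)<1$. Put $\bar h=\frac1n\sum_jh_j\ge\gamma$ and $t=w^2\sum_jq_j^2s_j$. Since $\kappa$ is nonnegative,
$$\mathcal R\ge\sum_j\beta_j^2+N\Big\langle t\sum_j\omega_j\Big\rangle .$$
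We may assume $\sum_j\beta_j^2\le2^{-16}H$. Since $\omega_j\ge\frac12-\beta_j^2/\sin^2\theta$, we then have $\sum_j\omega_j\ge n/4$ on $B=\{\sin\theta\ge\bar h/128\}$. Also $\langle1_{B^c}\rangle\le\bar h/128$. It suffices to show $N\langle t1_B\rangle\gtrsim\gamma\bar h$.

* Suppose $\bar h\le64\gamma$. Then $\langle(1-w)1_B\rangle\ge\gamma/2$. Cauchy–Schwarz gives $(1-w)^2\le nt/\sin^2\theta$, and then $\gamma^2/4\le\langle t1_B\rangle\cdot128n/\bar h$.
* Suppose $\bar h>64\gamma$. The indices with $h_j\ge\bar h/2$ carry at least half of $\sum_jh_j$. For them $q_j\ge h_j/N$, and $\langle s_jw^21_B\rangle\ge\frac1{2h_j}-\frac{2\gamma+\bar h/128}{h_j^2}\ge\frac1{4h_j}$.

Both cases give the required bound. ∎

## 4 Structure of the kernel of a nearly square data matrix

Consider a sequence with $n\to\infty$, $m=o(n)$, and $\mu_A\to\mu$ weakly.

**The variational problem:** For a probability measure $\sigma$ on $[0,\pi]$, let $\sigma'$ be the density of its absolutely continuous part with respect to $d\theta/\pi$. Write $\sigma(f)=\int f\,d\sigma$, and put
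$$\mathcal F(\sigma)=-\langle\log\sigma'\rangle+\int\log\sigma(s_\lambda)\,d\mu(\lambda).$$
The first term is a relative entropy. By the Donsker–Varadhan formula it equals $\sup_f\{\langle\log f\rangle-\log\sigma(f)\}$, over continuous $f>0$. The second term is jointly lower semicontinuous in $(\sigma,\mu)$, as one sees by truncating $s_\lambda$. Since $\mathcal F$ is finite at the density $2\sin^2\theta$, it attains a finite minimum.

The expression for $\mathcal F$ is unchanged when $\sigma$ is rescaled. Deleting a singular part lowers it. By Cauchy–Schwarz, so would replacing two different minimizing densities by their geometric mean. Thus the minimizer is a unique density $v$.

Varying $v$ gives $1/v=\int p(\lambda)s_\lambda\,d\mu$. Hence $v$ is bounded, continuous on $(0,\pi)$, and at least $\frac14\sin^2\theta$. The function $p\le4$ is positive on $(-1,1)$ and $\mu$-almost everywhere. It is continuous on $[-1,1]$, by monotone convergence of $(1+|\lambda|)^2s_\lambda$ at the endpoints. Where $p>0$, the normalization $\langle v\rangle=1$ gives
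$$p=1+\lambda^2-2\lambda b,\qquad\frac{1-b^2}p=1-\frac{(b-\lambda)^2}p\in(0,1].\tag{12}$$
Write $\bar p=\int p\,d\mu$ and $\psi=\int\frac{1-b^2}p\,d\mu$. Then $\Phi_*(\mu)=\bar p\,\psi\in(0,4]$.

**A planted kernel vector:** Discard the $\lceil\tau n\rceil$ largest and the $\lceil\tau n\rceil$ smallest eigenvalues, and let $I_n(\tau)$ be the interval spanned by the rest. Call a unit vector $u\in\mathbb R^N$ *$\tau$-good* if
$$\big||Eu|^2/n-\psi\big|\le\tau,\qquad|p(\lambda)\,u^T\Sigma_\lambda u-1|\le\tau\quad\text{for all }\lambda\in I_n(\tau).$$
With $du$ the uniform probability on the sphere, define the probability measure
$$\nu(du)=\mathcal I^{-1}\prod_j(u^T\Sigma_ju)^{-1/2}\,du .$$
The *planted law* draws $u$ from $\nu$, and then draws $(X,E)$ conditioned on $Xu=0$.

**Theorem 4.1.** *For each small $\tau>0$, the planted probability that $u$ is not $\tau$-good is exponentially small in $n$. Also, $p$ is bounded below on $I_n(\tau)$, uniformly for large $n$.*

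*Proof.* The matrix $Z+Z^T$ has eigenvalues $2\cos\theta_k$, where $\theta_k=\pi k/(N+1)$. Its unit eigenvectors $\varphi_k$ have entries of size at most $\sqrt{2/(N+1)}$. Put
$$\mathsf S(f)=\sum_kf(\theta_k)\varphi_k\varphi_k^T,\qquad\sigma_u=\sum_k(\varphi_k^Tu)^2\delta_{\theta_k}.$$
By (2), $\Sigma_\lambda-\mathsf S(s_\lambda)$ is positive semidefinite of rank at most one. In particular $u^T\Sigma_\lambda u\ge\sigma_u(s_\lambda)$.

*Step 1: the normalizing constant.* For $\varepsilon>0$ let
$$M=\big(\mathsf S(1/v)+\varepsilon\Sigma_1+\varepsilon\Sigma_{-1}\big)^{-1},\qquad v_\varepsilon=(1/v+\varepsilon s_1+\varepsilon s_{-1})^{-1}.$$
The direction of an $\mathcal N(0,M)$ vector has density $(\det M)^{-1/2}(u^TM^{-1}u)^{-N/2}$. Changing to this measure and applying Jensen's inequality gives
$$2\log\mathcal I\ge\log\det M-m\log\frac{\operatorname{tr}M}N-\sum_j\log\frac{\operatorname{tr}(\Sigma_jM)}N-O(1).$$
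We have $M\preceq\mathsf S(v_\varepsilon)$, and the inverses of these matrices differ by rank at most two and norm $O(N^2)$. So $\log\det M=N\langle\log v_\varepsilon\rangle+o(N)$. Since $\Sigma_\lambda\preceq(4/\varepsilon)M^{-1}$,
$$\operatorname{tr}(\Sigma_\lambda M)\le\operatorname{tr}\mathsf S(s_\lambda v_\varepsilon)+4/\varepsilon=N\langle s_\lambda v_\varepsilon\rangle+o(N).$$
This is uniform in $\lambda$, and $\langle s_\lambda v_\varepsilon\rangle$ is continuous in $\lambda$, because $s_\lambda v_\varepsilon\le1/\varepsilon$. Let $n\to\infty$, use $v_\varepsilon\le v$, and let $\varepsilon\to0$. We obtain
$$\liminf\tfrac2n\log\mathcal I\ge-\mathcal F(v).\tag{13}$$

*Step 2: concentration of $\nu$.* We claim that any fixed deviation from one of the following has exponentially small $\nu$-probability:
$$\sigma_u\to v,\qquad\limsup\frac1n\sum_j\log u^T\Sigma_ju\le\int\log\frac1p\,d\mu,\qquad\|u\|_\infty\to0.\tag{14}$$
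For continuous $f>0$ we have $\int\sigma_u(f)^{-N/2}du=\det\mathsf S(f)^{-1/2}$. Markov's inequality and the Donsker–Varadhan formula give a large deviation upper bound for $\sigma_u$ under $du$, with speed $n/2$ and rate $-\langle\log\sigma'\rangle$ (compare Gamboa and Rouault, 2010). Lower semicontinuity and a finite cover then show that, for closed sets $K$,
$$\limsup\frac2n\log\int_{\sigma_u\in K}\prod_j\sigma_u(s_j)^{-1/2}du\le-\min_K\mathcal F.\tag{15}$$
With (13) and uniqueness of $v$, this proves the first part of (14).

Restrict now to a small neighbourhood of $v$. A fixed excess in the second quantity in (14) lowers the weight by a factor $e^{-cn}$. The large deviation bound and (13) then give the second part.

Under $du$ and given $\sigma_u$, the signs of the $\varphi_k^Tu$ are independent and uniform. By Hoeffding's inequality, $\|u\|_\infty>\varepsilon$ has conditional probability at most $2Ne^{-\varepsilon^2N/4}$. With (15) and (13), this gives the third part.

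*Step 3: variances of the rows.* Take any deterministic sequence of unit vectors satisfying (14). Put
$$a_\lambda=u^T\Sigma_\lambda u,\qquad t_\lambda=u^TL_\lambda Zu .$$
The symmetric part of $Z^k(Z^T)^l$ agrees with $\mathsf S(\cos(k-l)\theta)$ outside two corners of bounded size. Expanding $L_\lambda$ in powers of $Z$ therefore gives $a_\lambda\to1/p$ and $t_\lambda\to(b-\lambda)/p$, locally uniformly on $(-1,1)$.

Suppose $\lambda^{(n)}\in I_n(\tau)$ tends to $1$ along a subsequence; the case $-1$ is the same. At least $\tau n$ eigenvalues lie in $[\lambda^{(n)},1]$. So $\mu\{1\}\ge\tau$ and $p(1)>0$. This also proves the asserted lower bound on $p$.

Lower semicontinuity gives $\liminf a_{\lambda^{(n)}}\ge1/p(1)$. A fixed excess would pass to those $\tau n$ eigenvalues by Theorem 2.2(a). Lower semicontinuity for the remaining eigenvalues would then contradict the second part of (14). Hence $p(\lambda)a_\lambda\to1$ uniformly on $I_n(\tau)$.

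*Step 4: the noise.* Let $z=L_\lambda^Tu$, so that $z=u+\lambda Z^Tz$ and $|z|^2=a_\lambda$. Squaring this relation, and separately iterating it, gives for every integer $l\le N$
$$2\lambda t_\lambda=(1-\lambda^2)a_\lambda-1+\lambda^2z_1^2,\qquad|z_1|\le l\|u\|_\infty+\sqrt{a_\lambda/l}.$$
So $z_1\to0$ uniformly on $I_n(\tau)$. By (12), $t_\lambda-(b-\lambda)/p\to0$ uniformly there, including near $\pm1$.

Given $u$ and $Xu=0$, the variables $e_j^Tu$ are independent centered Gaussians with variances $1-t_{\lambda_j}^2/a_{\lambda_j}\le1$. Since $\tau$ is arbitrary, (12) shows that the average of these variances tends to $\psi$. Bernstein's inequality gives exponential concentration of $|Eu|^2/n$ around this average.

Steps 3 and 4 apply to every sequence satisfying (14), also along subsequences. So for large $n$, their conclusions hold within $\tau/2$ whenever (14) holds within a sufficiently small fixed tolerance. Step 2 completes the proof. ∎

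**From the planted vector to the whole kernel:** The transfer below follows the planting idea of Achlioptas and Coja-Oghlan (2008).

**Theorem 4.2.** *Suppose $m\ge1$. For each small $\tau>0$, outside an event of exponentially small probability, every unit vector in $\ker X$ is $\tau$-good.*

*Proof.* Let $g\sim\mathcal N(0,I_N)$ be independent of the data. Disintegrate at $Xg=0$ by the coarea formula, first given the data and then given $g$. For nonnegative $F=F(u,X,E)$ this gives
$$\mathbb E\big[\det(XX^T)^{-1/2}\,\bar F\big]=\mathcal Z\,\mathbb E_{\rm planted}F,\qquad\mathcal Z=\mathcal I\,\mathbb E|g|^{-n},\tag{16}$$
where $\bar F$ is the average of $F$ over the unit sphere of $\ker X$.

Fix $\varepsilon>0$, and put $\Theta(X)=\frac12\log\det(\varepsilon^2nI+XX^T)$. Gaussian integration, restriction to $|g|^2\ge\varepsilon n$, and $\Sigma_j\succeq I/4$ give, for large $n$,
$$\mathbb Ee^{-\Theta(X)}=\mathbb E\prod_j(\varepsilon^2n+g^T\Sigma_jg)^{-1/2}\ge e^{-2\varepsilon n}\mathcal Z\,\mathbb P(\chi_m^2\ge\varepsilon n)\ge e^{-3\varepsilon n}\mathcal Z .$$
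Take $\Pi=\Pi_{n^{3/4}}$ from Theorem 2.2(c). Then
$$0\le\Theta(X)-\Theta(X\Pi)\le n^{3/4}\log\big(1+\|X\|^2/(\varepsilon^2n)\big),$$
and $\|X\|\le n^3$ outside an exponentially small event. As a function of the underlying Gaussians, $\Theta(X\Pi)$ is $O(n^{1/4}/\varepsilon)$-Lipschitz. Gaussian concentration therefore gives
$$\mathbb E\Theta(X\Pi)\le-\log\mathbb Ee^{-\Theta(X)}+o(n),$$
and an exponentially small bound on $\mathbb P(\Theta(X\Pi)>\mathbb E\Theta(X\Pi)+\varepsilon n)$. So, outside an exponentially small event,
$$\det(XX^T)^{-1/2}\ge e^{-\Theta(X)}\ge e^{-5\varepsilon n}\mathcal Z .$$

Let $F$ be the indicator that $u$ is not $\tau$-good, and take $\varepsilon$ small. Theorem 4.1, (16) and Markov's inequality give $\bar F\le e^{-cn}$ outside an exponentially small event.

In the unit sphere of $\ker X$, each cap $\{(u^Tu_0)^2\ge1-\tau\}$ has measure at least $e^{-C_\tau m}=e^{-o(n)}$. So every cap contains a good vector. Apply this with $u_0$ a top or bottom eigenvector, on $\ker X$, of any of the nonnegative quadratic forms defining goodness. It follows that every unit vector of $\ker X$ is $4\tau$-good. As $\tau$ is arbitrary, the theorem follows. ∎

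**Statistics of the error:** For fixed $m$ we use the column sampling idea of Tao and Vu (2010b).

**Theorem 4.3.** *If $m\to\infty$, then $m\|\Delta\|_F^2/n^2\to\Phi_*(\mu)$ in probability. If $m\ge0$ is fixed, then $\xi_{n,N}/n$ converges in law to a variable $\Xi_m\in(0,\infty)$, and $\|\Delta\|_F^2/n^2$ converges in law to $\Phi_*(\mu)\,\Xi_m$.*

*Proof.* Deleting a nonempty set $S$ of boundedly many rows leaves a system of the same kind, with the same limit $\mu$ and a nontrivial kernel. Apply Theorem 4.2 to the worst such $S$ for each $n$, and take a union bound. Its conclusion then holds for all these $S$ at once.

The column $u_j$ lies in the range of $P_j$. Also $\max_j|P_je_j|^2=o_P(n)$, since each term is $\chi^2_{m+1}$. Therefore
$$\|\Delta\|_F^2=\sum_j|Eu_j|^2=(\psi+o_P(1))\,n\sum_j|u_j|^2.\tag{17}$$

Given the other rows, $|u_j|^{-2}$ is a weighted sum of $m+1$ independent $\chi_1^2$ variables. The weights are at least $1/4$. For $\lambda_j\in I_n(\tau)$ they all equal $(1+o_P(1))/p(\lambda_j)$. If $m\to\infty$, it follows that $\frac mn\sum_j|u_j|^2\to\bar p$ in $L^1$. This proves the first claim.

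Now fix $m$. We first show that
$$\frac1n\sum_j|u_j|^4\ \text{ is tight.}\tag{18}$$
Let $S_0$ consist of ten indices with eigenvalues in $I_n(1/4)$. Let $u_j^0$ be the pseudoinverse columns after these rows are deleted. Comparison with $\chi^2_{m+11}$ gives $\mathbb E|u_j^0|^4\le C$. By biorthogonality, for $j\notin S_0$,
$$u_j=u_j^0-\sum_{i\in S_0}(y_i^Tu_j^0)\,u_i .$$
The ten norms $|u_i|$ are tight. With probability tending to one, $(u_j^0)^T\Sigma_iu_j^0\le C|u_j^0|^2$ for all $i\in S_0$ and $j\notin S_0$, by Theorem 4.2. This event depends only on the rows outside $S_0$. Taking Gaussian fourth moments given those rows proves (18).

Sample a set $S$ of $L$ indices uniformly at random. By (18) and Chebyshev's inequality,
$$\frac1n\sum_j|u_j|^2=\frac1L\|(X_SP_S)^\dagger\|_F^2+O_P(L^{-1/2}).$$
Given the other rows, the rows of $X_SP_S$ are independent Gaussians in a space of dimension $L+m$. By Theorem 4.2, their covariances are $(1+o_P(1))I/p(\lambda_j)$. As $n\to\infty$, the first term on the right therefore converges in law to
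$$\frac1L\sum_{l\le L}p(\Lambda_l)\,[(G_LG_L^T)^{-1}]_{ll}.$$
Here $G_L$ is $L\times(L+m)$ standard Gaussian, and the $\Lambda_l$ are independent samples from $\mu$, independent of $G_L$. By (18) for $A=0$, this equals $\bar p\,\xi_{L,L+m}/L+O_P(L^{-1/2})$.

For $A=0$, the argument shows that the laws of $\xi_{n,n+m}/n$ are Cauchy in the Prokhorov metric. Call the limit $\Xi_m$. It is positive, since the harmonic mean inequality gives $\mathbb E[n/\xi_{n,n+m}]\le m+1$. For general $A$, letting $L\to\infty$ gives $\frac1n\sum_j|u_j|^2\Rightarrow\bar p\,\Xi_m$. Now use (17). ∎

**Proof of Theorem 3.1:** It suffices to prove both claims along a subsequence of an arbitrary sequence with $n\to\infty$. For the claim about $\Phi$ this loses no generality, by replication. Note that
$$\frac1n\sum_jh_j\asymp\frac1n\operatorname{tr}(I-A^2)+\gamma .$$
If $\gamma$ stays below some $1-\delta$, both claims follow from Theorem 3.5.

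Otherwise we may assume that $\gamma\to1$, that $\mu_A\to\mu$, and that $m$ is constant or tends to infinity. We check that $\Phi(A,N)\to\Phi_*(\mu)$.

* If $N>n$, replicate the $n$-th system $\ell$ times and apply Theorem 3.5.
* If $N=n$, use $A\otimes I_\ell$ with length $\ell n+\lceil\sqrt\ell\,\rceil$ and apply Theorem 4.3.

In either case, the quantity $m\|\Delta\|_F^2/n^2$ of the enlarged system tends to $\Phi(A,N)$ in probability as $\ell\to\infty$. Choose $\ell_n\ge n$ so that it is within $1/n$ of $\Phi(A,N)$ with probability at least $1-1/n$. The enlarged systems form a sequence to which the first part of Theorem 4.3 applies. Hence $\Phi(A,N)\to\Phi_*(\mu)\in(0,4]$, which proves the claim about $\Phi$.

By Theorem 4.3, the variables $\|\Delta\|_F^2$ and $\Phi(A,N)\,n\,\xi_{n,N}$, each multiplied by $(m+1)/n^2$, converge in law to the same positive limit. Under the quantile coupling their ratio tends to one. ∎

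## 5 Conclusion and future work

For symmetric systems that are not explosive, the squared Frobenius error of OLS is asymptotically a deterministic multiple of an inverse Wishart trace, at every trajectory length. The dynamics enter only through $\Phi$, which cannot be recovered from the Gramian.

The proof for $N-n=o(n)$ uses compactness, so it gives no explicit $n_0(\varepsilon)$. Gaussian noise and independence of the rows are used throughout. We make no claim about non-normal matrices, including large Jordan blocks, for which a comparable law is the natural next question.
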